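# A Sharp Limit on Batch Interpolation by Three-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many batches of data a ReLU network with one hidden layer can interpolate independently. A batch is any finite subset of a ball of radius $r$ centered in $[0,1]^n$, where $n\ge2$ is fixed. The width may be arbitrarily large, provided that it does not depend on the sizes of the batches. The results are as follows: the largest number of such balls is $r^{-(n+1)/2+o(1)}$, against order $r^{-n}$ for two hidden layers; the exponent is attained by Huang's distinguishable data sets with two units per batch, so no other construction improves on it; for the cubic grid of spacing $1/q$, the critical radius is $q^{-2n/(n+1)+o(1)}$. The upper bound follows from a theorem on matrices, namely that the membership matrix of points in $[0,1]^n$ and half-spaces with margin $r$ has rank at most $r^{-(n+1)/2-o(1)}$.

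## 1 Introduction

Huang (2022) interpolates data by batches, assigning one linear function to each batch and a fixed number of units to each linear function. In a three-layer network, which has one hidden layer, the obstacle is what he calls *half-space interference*: a unit added for one batch acts on half of the input space. His remedy is to order the batches so that each can be cut off from its predecessors by a hyperplane. Such batches are called *distinguishable*.

This remedy looks restrictive, because a general solution could use many more units and let their effects cancel in complicated ways. We show that this freedom does not increase the exponent of the number of batches that can be handled.

### 1.1 Batch Framework

Fix $k$ disjoint balls of radius $r$ with centers in $[0,1]^n$. Call them *free* if a three-layer network can fit arbitrary constant labels on arbitrary finite subsets of the balls, with a width that is independent of the subsets. Let $\kappa_n(r)$ be the largest possible $k$, over all positions of the balls. Our main result is that, for every $\varepsilon>0$ and all sufficiently small $r$,

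$$c_n\,r^{-(n+1)/2}\le\kappa_n(r)\le r^{-(n+1)/2-\varepsilon}. \tag{1.1}$$

The same bounds hold if one network is required to be exact on the whole of every ball. A second hidden layer raises the count to the packing bound, of order $r^{-n}$. Thus half-space interference costs a factor $r^{-(n-1)/2+o(1)}$.

### 1.2 Methodology of Incidence Geometry

The closest earlier result is theorem 1.1 of Cohen, Pohoata, and Zakharov (2024). It concerns points $p_i$ of the unit square and lines $l_i\ni p_i$ such that $p_i$ is at distance at least $r$ from $l_j$ whenever $i\neq j$. It states that there are at most $r^{-3/2-o(1)}$ such pairs. Pohoata (2026) proved that this exponent is sharp.

That theorem bounds the size of an identity matrix formed by points and strips. For networks we must bound the *rank* of an arbitrary matrix formed by points and half-spaces, where no pairing is given and the hyperplanes need not be close to the points. Our main new step extracts pairs from the rank. It is suggested by the butterfly factorizations of numerical analysis (Candès, Demanet, & Ying, 2009).

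The treatment of the pairs follows the plan of Cohen et al. (2024). We take from them the boxes of varying shapes, the passage to a uniform subset, and the reduction to a Lipschitz function. The comparison of incidences at two scales is the high-low method of Roth (1972) and Guth, Solomon, and Wang (2019). Our pairs are only approximately incident, with an error that may be much larger than $r$, so we prove all the required estimates.

### 1.3 Evaluation of the Results

Earlier work on memorization falls into two groups. The first counts the units needed for isolated points (Baum, 1988; Zhang et al., 2017; Bubeck et al., 2020), where enough width always suffices. The second requires the label to be correct on a ball around each point and bounds the size of deep networks that achieve this (Yu, Gao, & Zhang, 2024; Egosi, Yehudai, & Shamir, 2025).

It is also well known that one hidden layer cannot represent every piecewise linear function (e.g., Mukherjee & Basu, 2017). That fact excludes particular configurations, whereas the upper bound of equation 1.1 holds for every configuration. We know of no earlier bound below $O(r^{-n})$, either for $\kappa_n(r)$ or for the rank.

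### 1.4 Arrangements and Contributions

Section 2 fixes the notation. Section 3 describes all the labels that a three-layer network can fit by batches (theorem 1). Section 4 constructs large free families. Section 5 passes from rank to incidences (lemma 3), and section 6 proves the rank bound (theorem 2). Section 7 derives the results for networks (theorem 3 and its corollaries), and section 8 is a discussion. The appendix proves a lemma on Lipschitz functions.

## 2 Preliminaries

### 2.1 Notation of Architectures

Let $\sigma(x)=\max(0,x)$. As in Huang (2022), $n^{(1)}m^{(1)}1'^{(1)}$ denotes a three-layer network with $n$ inputs, $m$ hidden ReLUs and one linear output. It computes

$$\Phi(x)=\sum_{j=1}^m\alpha_j\,\sigma(g_j(x)), \tag{2.1}$$

where the $g_j$ are affine. In $n^{(1)}m^{(1)}\mu'^{(1)}$, the hidden layer is shared by $\mu$ outputs.

### 2.2 Free Subdomains

*Subdomains* $K_1,\dots,K_k$ are pairwise disjoint, nonempty, bounded, open convex subsets of $\mathbb R^n$.

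**Definition 1.** A vector $c\in\mathbb R^k$ is *solvable* if there is an $m$ such that, for all finite sets $D_i\subset K_i$, some network $n^{(1)}m^{(1)}1'^{(1)}$ equals $c_i$ on $D_i$ for every $i$. The subdomains are *free* if every vector is solvable. The *capacity* $\kappa_n(r)$ is the largest size of a free family of open balls of radius $r$ centered in $[0,1]^n$.

**Definition 2.** An open half-space $l^+$ is *noncutting* if its boundary meets no subdomain. Its *activation vector* has $i$th entry $1$ if $K_i\subset l^+$, and $0$ otherwise. The span of all activation vectors is denoted by $\mathcal V$. It contains $(1,\dots,1)$.

### 2.3 Several Notes

1. The dimension $n\ge2$ is fixed. We write $d=n-1$ and $\gamma=(n+1)/2$.
2. Constants denoted by $C$ or $c_n$, and those implied by $O(\cdot)$ and $\Omega(\cdot)$, are positive and depend only on $n$.
3. The Euclidean norm is $\|\cdot\|$, the indicator of a condition is $\mathbf 1[\cdot]$, and $x_+=\max(x,0)$.
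4. For an integer $a\ge0$, let $[t]_a=2^{-a}\lfloor2^at\rfloor$, applied to each coordinate of $t$.

## 3 Solutions of Three-Layer Networks

We first show that only noncutting half-spaces contribute to a batch solution, and then relate this fact to distinguishable data sets.

### 3.1 Space of Solutions

**Theorem 1.** A vector is solvable if and only if it belongs to $\mathcal V$. If the subdomains are free, then arbitrary affine maps $f_i:\mathbb R^n\to\mathbb R^\mu$ on finite sets $D_i\subset K_i$ can be realized by $n^{(1)}m^{(1)}\mu'^{(1)}$ with $m=k(1+\min(\mu,n))$.

*Proof.* **Necessity.** Let $c$ be solvable with width $m$. Take a dense sequence in $\bigcup_iK_i$, and let $\sum_j\alpha_j^\nu\sigma(g_j^\nu)$ fit its first $\nu$ points. We may assume that every $g_j^\nu$ has a coefficient vector of length one and, after passing to a subsequence, that $g_j^\nu\to g_j\ne0$.

The zero sets of the $g_j$ divide the subdomains into finitely many open cells. Choose $n+1$ affinely independent points of the sequence in each cell. Fix $\nu$ so large that all these points are fitted, and that $g_j^\nu$ and $g_j$ have the same sign at each of them.

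For a cell in $K_i$, sum $\alpha_j^\nu g_j^\nu$ over those $j$ for which $g_j>0$ on the cell. This affine function equals $c_i$ at $n+1$ affinely independent points, and hence everywhere. Evaluating it at the origin and writing $\beta_j=\alpha_j^\nu g_j^\nu(0)$, we obtain

$$\sum_j\beta_j\mathbf 1[g_j>0]=c_i\quad\text{almost everywhere on }K_i. \tag{3.1}$$

Since $\mathbf 1[-g>0]=1-\mathbf 1[g>0]$ almost everywhere, the left side can be rewritten as a constant plus terms with distinct hyperplanes and nonzero coefficients. If one of these hyperplanes met $K_i$, the sum would jump across it inside $K_i$, contrary to equation 3.1. So all the remaining half-spaces are noncutting, and $c\in\mathcal V$.

**Sufficiency.** For affine $f,g$ and $T>0$,

$$\sigma(Tg+f)-\sigma(Tg)=f\cdot\mathbf 1[g>0]\quad\text{wherever }T|g|>|f|. \tag{3.2}$$

If $\{g>0\}$ is noncutting, this identity holds on all the $D_i$ once $T$ is large. Taking $f$ constant solves every vector of $\mathcal V$ with $2\dim\mathcal V$ units.

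If $\mathcal V=\mathbb R^k$, choose half-spaces $\{g_j>0\}$, $1\le j\le k$, whose activation vectors form a basis. On the subdomains, the target can then be written as $\sum_jF_j\mathbf 1[g_j>0]$ with affine maps $F_j$. By equation 3.2, the $j$th term needs the unit $\sigma(Tg_j)$ and one more unit per output. Alternatively, it needs $\sigma(Tg_j)$ and one unit for each of $n$ functions that complete $g_j$ to a basis of the affine functions. ∎

**Remark.** If the chosen hyperplanes have positive distance from the subdomains, one value of $T$ works on all of them. A single network is then exact on the whole of every $K_i$.

### 3.2 Distinguishable Subdomains

Following definition 11 of Huang (2022), call $K_1,\dots,K_k$ *distinguishable* if, after reordering, each $K_i$ lies in a half-space $l_i^+$ that is disjoint from $K_1,\dots,K_{i-1}$.

**Corollary 1.** Subdomains that are distinguishable by noncutting half-spaces are free, and $2k$ units suffice for one output.

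*Proof.* The activation vectors form a triangular matrix with unit diagonal. Apply theorem 1. ∎

**Remark.** Proposition 3 of Huang (2022) gives $k(n+1)$ units. Its proof assumes tacitly that the half-spaces are noncutting, and this assumption cannot be dropped. For example, the rectangles

$$K_1=(-2,-1)\times(1,2),\quad K_2=(1,2)\times(1,2),\quad K_3=(-5,5)\times(-1,0)$$

are distinguishable. A line separating $K_1$ from $K_2$ meets both $[-1,1]\times\{1\}$ and $[-1,1]\times\{2\}$, so it meets $[-4,4]\times\{-1/2\}\subset K_3$. Hence $c_1=c_2$ throughout $\mathcal V$. By theorem 1, the labels $(0,1,0)$ require unbounded width on finite subsets.

## 4 Construction of Free Subdomains

We give two constructions that reach the exponent $\gamma$. The first is explicit, and the second applies to the cubic grid.

### 4.1 Parabolic Order

**Proposition 1.** Let $q$ be a positive integer and $r\le1/(4\sqrt n\,q^2)$. There are $q^{n+1}$ balls of radius $r$, centered in $[0,1]^n$, that are distinguishable by hyperplanes at positive distance from all the balls.

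*Proof.* Take the centers $(t/q,\,y/q^2)$ with $t\in\{1,\dots,q\}^d$ and $y\in\{1,\dots,q^2\}$. Order them by increasing $y+\|t\|^2$, breaking ties arbitrarily. To $(t_0,y_0)$ attach the function

$$g(t,y)=\tfrac12+(y+\|t\|^2)-(y_0+\|t_0\|^2)-\|t-t_0\|^2. \tag{4.1}$$

The quadratic terms in $t$ cancel, so $g$ is affine. It equals $1/2$ at $(t_0,y_0)$, is negative at every earlier center, and takes values in $\mathbb Z+1/2$ at all centers. In the coordinates of the unit cube its gradient is $(2qt_0,q^2)$, whose length is less than $2\sqrt n\,q^2$. So every center is farther than $r$ from $\{g=0\}$. ∎

**Remark.** Tangents to lattice parabolas are also used by Hunter et al. (2026), to construct point-line matchings.

### 4.2 Cubic Grid

**Lemma 1.** For every nonempty $S\subset\{1,\dots,q\}^n$, there is a nonzero $w\in\mathbb Z^n$ with $\|w\|=O(q^{d/(n+1)})$ such that $w\cdot x$ has a unique maximizer on $S$.

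*Proof.* Let $R$ be a positive integer and $Q=CR^d$, with $C$ a large integer. Consider the integer vectors $w=(w',w_n)\in[0,Q]^d\times[Q,2Q]$. Call $w$ *good* if it is orthogonal to no nonzero integer vector of length at most $R$.

Fix a primitive integer vector $e$ with $\|e\|\le R$, and let $e_i$ be its entry of largest absolute value. The equation $w\cdot e=0$ determines $w_i$ from the other entries. It also imposes on them a congruence modulo $|e_i|$, which holds for a fraction $1/|e_i|$ of the residue vectors. So it has $O(Q^d/\|e\|)$ solutions. Summing over $e$ gives $O(Q^dR^d)$, and hence at least $Q^n/2$ vectors are good when $C$ is large.

By Minkowski's theorem, a lattice of rank $j\geq1$ without nonzero vectors of length at most $R$ has determinant $\Omega(R^j)$. We apply this twice.

- For good $w$, the lattice $w^\perp\cap\mathbb Z^n$ has determinant $\|w\|/\gcd(w)$. So $\gcd(w)=O(1)$, and each direction contains $O(1)$ good vectors.
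- For nonparallel good $w,\tilde w$, the lattice $w^\perp\cap\tilde w^\perp\cap\mathbb Z^n$ has determinant at most $\|w\wedge\tilde w\|$. So $\|w\wedge\tilde w\|=\Omega(R^{d-1})$. For $d=1$, this holds by integrality.

Thus the good slopes $w'/w_n\in[0,1]^d$ are the centers of $\Omega(R^{dn})$ disjoint balls of a common radius $\delta=\Omega(R^{-n})$, with $\delta\le1$.

Suppose that no good vector has a unique maximizer. Consider the convex function $\psi(\zeta)=\max_{(t,y)\in S}(\zeta\cdot t+y)$ on $\mathbb R^d$. Two maximizers at a good slope differ by a vector $e=(e',e_n)\perp w$. Here $\|e\|>R$ and $|e_n|\le\sqrt d\,\|e'\|$, so $\psi$ has subgradients $t_1,t_2$ at that slope with $\|t_1-t_2\|\ge R/\sqrt n$.

Along the ray from that slope in a unit direction $\omega$, the derivative of $\psi$ is at least $\max(t_1\cdot\omega,t_2\cdot\omega)$. By the divergence theorem, the Laplacian of $\psi$, a nonnegative measure, gives mass $\Omega(R\delta^{d-1})$ to the surrounding ball. Its total mass on $[-1,2]^d$ is $O(q)$, because $\psi$ is $O(q)$-Lipschitz. Therefore

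$$R^{dn}\cdot R\cdot R^{-n(d-1)}=R^{n+1}=O(q).$$

This is false when $R$ is a sufficiently large constant multiple of $q^{1/(n+1)}$, rounded up. ∎

**Proposition 2.** If $r\le c_nq^{-2n/(n+1)}$, the balls of radius $r$ centered at $q^{-1}\{1,\dots,q\}^n$ are distinguishable by hyperplanes at positive distance from all the balls.

*Proof.* Apply lemma 1 to the set $S$ of remaining grid points, and cut off the maximizer by the hyperplane $w\cdot x=\max_Sw\cdot x-1/2$. After scaling by $1/q$, this hyperplane is at distance at least $1/(2q\|w\|)=\Omega(q^{-2n/(n+1)})$ from every grid point. Repeat until $S$ is empty, and reverse the order. ∎

**Remark.** For $n=2$, this is closely related to the uniqueness criterion of discrete tomography (Katz, 1978).

## 5 From Rank to Incidences

Let $P\subset[0,1]^n$ be finite. Let $\mathcal H$ be a finite set of open half-spaces whose boundaries are at distance at least $r$ from $P$, where $r<1$. Sections 5 and 6 bound the rank of the *membership matrix* $A=(\mathbf 1[p\in h])_{p\in P,\,h\in\mathcal H}$.

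### 5.1 Geometric Preliminaries

Divide $\mathcal H$ into $n2^n$ classes, according to the signs of the entries of the normal vector and the position of its largest entry in absolute value. Rank is subadditive, so it suffices to treat one class. After a symmetry of the cube, the points are $p=(t,y)$, and the half-space $h=(v,\beta)$ is given by $s(p,h)>0$, where

$$s(p,h)=y-v\cdot t-\beta,\qquad v\in[0,1]^d.$$

Replace $(t,y,v,\beta)$ by $(t/2,y/4,v/2,\beta/4)$. Then $t,v\in[0,1)^d$, $y\in[0,1)$ and $|s|\ge r/4$. Let $L$ be the least positive integer with $n(L+1)2^{-L}<r/4$. Thus $2^L=r^{-1-o(1)}$, and

$$|s(p,h)|>n(L+1)2^{-L}\quad\text{for all }p\in P,\ h\in\mathcal H. \tag{5.1}$$

**Definition 3.** For integers $a,b\ge0$, an *$(a,b)$-box* is the set of all pairs $(p,h)$ with a given value of

$$\big([t]_a,\ [v]_b,\ [\,y-[v]_b\cdot t\,]_{a+b}\big).$$

There is only one $(0,0)$-box. With $t_0=[t]_a$ and $v_0=[v]_b$, we have the identity

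$$s(p,h)=(y-v_0\cdot t)-\big(\beta+(v-v_0)\cdot t_0\big)-(v-v_0)\cdot(t-t_0). \tag{5.2}$$

**Lemma 2.** Let $a\le a'$ and $b\le b'$.

(i) An $(a',b')$-box meets $O(1)$ of the $(a,b)$-boxes.

(ii) An $(a,b)$-box meets $O(2^{n(a'+b'-a-b)})$ of the $(a',b')$-boxes.

(iii) If $(p,h)$ and $(p',h')$ lie in one $(a,b)$-box, and $h''$ satisfies $[v'']_b=[v]_b$, then $|s(p,h'')-s(p',h'')|\le n2^{-a-b}$.

*Proof.* Once $[t]_{a'}$ and $[v]_{b'}$ are fixed, the heights $y-[v]_b\cdot t$ and $y-[v]_{b'}\cdot t$ differ by a constant plus $O(2^{-a-b})$. This gives (i). It also gives (ii), since there are $2^{d(a'+b'-a-b)}$ choices of $([t]_{a'},[v]_{b'})$, each with $O(2^{a'+b'-a-b})$ rounded heights. Part (iii) follows from equation 5.2. ∎

### 5.2 Rank-Reduction Principle

**Lemma 3.** There are an integer $1\le\ell\le L$ and a set $X\subset P\times\mathcal H$ such that $\operatorname{rank}A\le1+O(L^4)|X|$ and

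(a) $|s(p,h)|=O(L2^{-\ell})$ for every $(p,h)\in X$;

(b) for $0\le a\le\ell$, every $(a,\ell-a)$-box contains $O(L^2)$ elements of $X$.

*Proof.* **Step 1: truncated multiplication.** Write $t=\sum_{i\ge1}2^{-i}t^{(i)}$ and $v=\sum_{j\ge1}2^{-j}v^{(j)}$, with the binary digits in $\{0,1\}^d$ that correspond to the rounding $[\cdot]_a$. For $\ell\ge0$, put

$$\pi_\ell(t,v)=\sum_{i+j\le\ell}2^{-i-j}\,t^{(i)}\cdot v^{(j)},\qquad s_\ell(p,h)=[y]_\ell-\pi_\ell(t,v)-[\beta]_\ell .$$

Since $\sum_{i+j>\ell}2^{-i-j}=(\ell+1)2^{-\ell}$, we have

$$s_\ell\in2^{-\ell}\mathbb Z,\qquad|s-s_\ell|\le n(\ell+1)2^{-\ell}. \tag{5.3}$$

Let $A_\ell=(\mathbf 1[s_\ell>0])$. The matrix $A_0$ has rank at most one, because $[y]_0=0$. By equations 5.1 and 5.3, $A_L=A$.

An entry of $A_\ell-A_{\ell-1}$ can be nonzero only if $s_\ell$, $s_{\ell-1}$ and $s$ are all $O(L2^{-\ell})$. So this difference is a signed sum of $O(L^2)$ indicator matrices of sets

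$$Z=\{(p,h):\ s_\ell(p,h)=\xi,\ \ s_{\ell-1}(p,h)=\xi'\},$$

on each of which (a) holds. Summing over $\ell$, we find one such $\ell$ and $Z$ with

$$\operatorname{rank}A\le1+O(L^3)\operatorname{rank}\mathbf 1_Z. \tag{5.4}$$

**Step 2: product sets.** For a point $p$ and a slope $v_0$, let

$$Y(p,v_0)=\big([y]_\ell-\pi_\ell(t,v_0),\ [y]_{\ell-1}-\pi_{\ell-1}(t,v_0)\big).$$

For $0\le a\le\ell$, define the *$a$th tag* of $(p,h)$ to be

$$\big(a,\ [t]_a,\ [v]_{\ell-a},\ Y(p,[v]_{\ell-a})\big).$$

A term of $\pi_\ell$ or $\pi_{\ell-1}$ with $j>\ell-a$ has $i<a$. Consequently

$$(s_\ell,s_{\ell-1})=Y(p,[v]_{\ell-a})-W_a(h,[t]_a)$$

for some function $W_a$. The elements of $Z$ with a given tag $(a,t_0,v_0,Y_0)$ therefore form the product set

$$\{p:[t]_a=t_0,\ Y(p,v_0)=Y_0\}\times\{h:[v]_{\ell-a}=v_0,\ W_a(h,t_0)=Y_0-(\xi,\xi')\}. \tag{5.5}$$

On this set, the $a'$th tag for $a'>a$ depends only on $p$, because $v_0$ determines $[v]_{\ell-a'}$.

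**Step 3: selection.** Let $X$ be a maximal subset of $Z$ in which no two elements share a tag. Mark the $(\ell+1)|X|$ tags of its elements. By maximality, every element of $Z$ has a marked tag. Assign it to its marked tag with the largest index $a$.

The elements assigned to a given tag are those of the set 5.5 whose later tags are all unmarked. This condition involves only $p$, so they again form a product set. We have thus partitioned $Z$ into at most $(\ell+1)|X|$ product sets, which gives $\operatorname{rank}\mathbf 1_Z\le(\ell+1)|X|$. With equation 5.4, this proves the rank inequality.

Finally, both entries of $Y(p,v_0)$ belong to $2^{-\ell}\mathbb Z$ and lie within $O(L2^{-\ell})$ of $y-v_0\cdot t$. So the $a$th tag takes $O(L^2)$ values on an $(a,\ell-a)$-box, which proves (b). ∎

## 6 Bound on the Rank

If the set $X$ of lemma 3 is large, many of its points lie near many of its hyperplanes. We show that this forces a violation of equation 5.1.

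### 6.1 Fourier Estimate

The following high-low inequality is proved in the manner of the double large sieve (Bombieri & Iwaniec, 1986).

**Lemma 4.** Let $R\ge1$ be a power of two. Consider two families $\{(t,y)\}$ and $\{(v,\beta)\}$ in $[0,1]^d\times\mathbb R$, each with $\nu$ members counted with multiplicity. Suppose that every dyadic cube of side $1/R$ contains at most $M_1$ members of the first family and at most $M_2$ of the second. Then

$$\int_{R/2\le|\lambda|\le R}\Big|\sum_{(t,y)}\sum_{(v,\beta)}e^{i\lambda(y-v\cdot t-\beta)}\Big|\,d\lambda=O\big(R^\gamma\nu\sqrt{M_1M_2}\big).$$

*Proof.* Fix a smooth even function $\chi\ge0$ on $\mathbb R^d$ with integral one, supported in $\{\sum_i|\xi_i|\le1\}$. Its transform $\hat\chi(t)=\int\chi(\xi)e^{-i\xi\cdot t}d\xi$ is at least $\cos1$ on $[0,1]^d$. The double sum equals $\int S_1S_2\,d\xi$, where

$$S_1(\lambda,\xi)=\sum_{(t,y)}\frac{e^{i(\lambda y-\xi\cdot t)}}{\hat\chi(t)},\qquad S_2(\lambda,\xi)=\sum_{(v,\beta)}e^{-i\lambda\beta}\chi(\xi-\lambda v).$$

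Only the region $|\lambda|\le R$, $\|\xi\|=O(R)$ contributes. Majorize its indicator by $Ce^{-(\lambda^2+\|\xi\|^2)/R^2}$ and expand the square. On this region, with $p,p'$ running over the first family,

$$\iint|S_1|^2=O\Big(R^n\sum_{p,p'}e^{-R^2\|p-p'\|^2/4}\Big)=O(R^n\nu M_1).$$

Next take a smooth $\omega\ge0$ that equals one on $1/2\le|\lambda|\le1$ and is supported in $1/4\le|\lambda|\le2$. Then

$$\iint\omega(\lambda/R)|S_2|^2=R\sum_{(v,\beta),(v',\beta')}\int\omega(\lambda)\,(\chi*\chi)\big(\lambda R(v-v')\big)\,e^{-i\lambda R(\beta-\beta')}\,d\lambda .$$

A term vanishes unless $\|v-v'\|\le8/R$. In that case, two integrations by parts bound it by $O((1+R|\beta-\beta'|)^{-2})$. The total is $O(R\nu M_2)$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### 6.2 Comparison of Scales

In this section we consider a sequence of configurations with $L\to\infty$, and nonempty sets $X$ given by lemma 3. We write $E\lessapprox E'$ if $E\le2^{o(L)}E'$, uniformly in all scale parameters.

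Let $N(a,b)$ be the number of $(a,b)$-boxes that meet $X$. Let $M(a,b)$ be the largest number of elements of $X$ in one such box. Property (b) and lemma 2 give $|X|=O(L^22^{nL})$, as well as

$$M(a,b)=O(L^2)\quad\text{whenever }a+b\ge\ell. \tag{6.1}$$

**Lemma 5.** After $X$ is replaced by a subset of size at least $2^{-o(L)}|X|$, we have

$$M(a,b)\,N(a,b)\lessapprox|X|\quad\text{for all }a,b\ge0. \tag{6.2}$$

*Proof.* Let $J=\lceil L^{3/4}\rceil$, and consider the $O(\sqrt L)$ pairs $(a,b)$ of multiples of $J$ in $[0,L]^2$. For each element of $X$ and each such pair, record the integer part of $\log_2$ of the number of elements in its box. There are $O(L)^{O(\sqrt L)}=2^{o(L)}$ possible records. Keep the elements with the most frequent record.

At each selected pair, the new $MN$ is at most twice the old $|X|$. By lemma 2, increasing $a$ and $b$ by at most $J$ multiplies $MN$ by at most $2^{O(J)}$. This covers $[0,L]^2$, and equation 6.1 covers the remaining pairs. ∎

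Properties (a) and (b) pass to subsets, so we assume equation 6.2 from now on.

**Proposition 3.** For integers $a,b,u\ge0$ with $a+b+u\le\ell$,

$$\frac{N(a+u,b+u)}{N(a+u,b)\,N(a,b+u)}\ \lessapprox\ \max_{0\le j\le L-a-b}\ \frac{2^{\gamma j-(u-j)_+}}{\sqrt{N(a+j,b)\,N(a,b+j)}}. \tag{6.3}$$

*Proof.* For each ordered pair of elements $x=(p,h)$ and $x'=(p',h')$ of $X$ in the same $(a,b)$-box, including $x=x'$, place a unit mass at $2^{a+b}s(p,h')$. Call the resulting measure $\varrho$, and let $U=L-a-b$. By equation 5.1,

$$\varrho\big([-2^{-U},2^{-U}]\big)=0. \tag{6.4}$$

**Step 1: mass near zero.** Partition $X$ by its $(a,b)$-boxes. Refine this partition in two ways: by the $(a+u,b)$-boxes to obtain $\mathcal P$, and by the $(a,b+u)$-boxes to obtain $\mathcal Q$. Lemma 2(i) gives $|\mathcal P|=O(N(a+u,b))$ and $|\mathcal Q|=O(N(a,b+u))$.

Write $\mathcal P(x)$ and $\mathcal Q(x)$ for the classes containing $x$. Consider the triples $(x,x'',x')$ with $x\in\mathcal P(x'')$ and $x'\in\mathcal Q(x'')$. We have $\sum_x|\mathcal P(x)|^{-1}=|\mathcal P|$, and likewise for $\mathcal Q$. So Hölder's inequality shows that the number of triples is

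$$\sum_{x''}|\mathcal P(x'')|\,|\mathcal Q(x'')|\ge\frac{|X|^3}{|\mathcal P|\,|\mathcal Q|}.$$

For each triple, lemma 2(iii) bounds both $|s(p,h')-s(p'',h')|$ and $|s(p'',h')-s(p',h')|$ by $n2^{-a-b-u}$. By property (a), it follows that $2^{a+b}|s(p,h')|\le w/2$, where $w=CL2^{-u}$.

Given $x$ and $x'$, the values $[t'']_{a+u}$ and $[v'']_{b+u}$ are determined, and so is the $(a,b+u)$-box of $x''$. Hence $x''$ lies in one of $2^u$ boxes of type $(a+u,b+u)$. Dividing the number of triples by $2^uM(a+u,b+u)$ and using equation 6.2, we get

$$\frac{|X|^2\,N(a+u,b+u)}{N(a+u,b)\,N(a,b+u)}\lessapprox w^{-1}\varrho\big([-w/2,w/2]\big). \tag{6.5}$$

**Step 2: frequencies of $\varrho$.** In an $(a,b)$-box with $[t]_a=t_0$ and $[v]_b=v_0$, introduce the coordinates

$$\tilde t=2^a(t-t_0),\qquad\tilde y=2^{a+b}(y-v_0\cdot t),$$
$$\tilde v=2^b(v-v_0),\qquad\tilde\beta=2^{a+b}\big(\beta+(v-v_0)\cdot t_0\big).$$

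By equation 5.2, $2^{a+b}s(p,h')=\tilde y-\tilde v'\cdot\tilde t-\tilde\beta'$.

A dyadic cube of side $2^{-j}$ in $(\tilde t,\tilde y)$ determines an $(a+j,b)$-box, so it contains at most $M(a+j,b)$ elements. A dyadic cube of the same side in $(\tilde v,\tilde\beta)$ determines $v_1=[v]_{b+j}$. For its elements,

$$y-v_1\cdot t=s(p,h)+2^{-a-b}\tilde\beta-(v_1-v_0)\cdot t_0+(v-v_1)\cdot(t-t_0),$$

and this quantity varies by $O(L2^{-\ell}+2^{-a-b-j})$. If $a+b+j\le\ell$, the cube therefore contains $O(L)M(a,b+j)$ elements. A smaller cube lies inside one with $a+b+j=\ell$, and so contains $O(L^3)$ elements. In both cases the count is $\lessapprox M(a,b+j)$.

Apply lemma 4 in each $(a,b)$-box, sum over the boxes, and use equation 6.2. For $j\ge1$ this gives

$$\int_{2^{j-1}\le|\lambda|\le2^j}|\hat\varrho(\lambda)|\,d\lambda\ \lessapprox\ E_j:=\frac{2^{\gamma j}|X|^2}{\sqrt{N(a+j,b)\,N(a,b+j)}}. \tag{6.6}$$

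The integral over $|\lambda|\le1$ is at most $2|X|M(a,b)\lessapprox E_0$. For $j>U$, lemma 2(i) gives $E_j=O(2^{\gamma(j-U)}E_U)$.

**Step 3: comparison.** Fix a smooth even $\phi\ge0$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Let $w_0=2^{-U}\le w$. By equation 6.4, the integral of $\phi(s/w_0)$ against $\varrho$ is zero. Fourier inversion then gives

$$w^{-1}\varrho\big([-w/2,w/2]\big)\le\frac1{2\pi}\int\big|\hat\phi(w\lambda)-\hat\phi(w_0\lambda)\big|\,|\hat\varrho(\lambda)|\,d\lambda .$$

The first factor of the integrand is $O(\min\{1,\ w|\lambda|,\ (w_0|\lambda|)^{-n-1}\})$. By equation 6.6, a range with $j\le U$ contributes $\lessapprox2^{-(u-j)_+}E_j$. The ranges with $j>U$ together contribute $\lessapprox E_U$. Since $u\le U\le L$, the total is $\lessapprox\max_{j\le U}2^{-(u-j)_+}E_j$. Combining this with equation 6.5 proves equation 6.3. ∎

### 6.3 General Result

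**Theorem 2.** For $n\ge2$ and $\varepsilon>0$, there is an $r_0>0$ with the following property. Let $r<r_0$, let $P\subset[0,1]^n$ be finite, and let $\mathcal H$ be a finite set of half-spaces whose boundaries are at distance at least $r$ from $P$. Then the membership matrix has rank at most $r^{-(n+1)/2-\varepsilon}$.

*Proof.* Suppose that the bound fails along a sequence with $r\to0$. Section 5.1 and lemmas 3 and 5 give sets $X$ that satisfy equation 6.2, with $|X|\ge2^{(\gamma+\varepsilon-o(1))L}$. On the triangle $\mathcal T=\{a,b\ge0,\ a+b\le1\}$, define

$$F_L(a,b)=L^{-1}\log_2N(\lfloor La\rfloor,\lfloor Lb\rfloor).$$

We have $F_L(0,0)=0$, and lemma 2 gives

$$|F_L(a,b)-F_L(a',b')|\le n(|a-a'|+|b-b'|)+O(1/L).$$

So along a subsequence, $F_L$ converges uniformly to a Lipschitz function $F$, and $\ell/L$ converges to some $\ell_*\le1$. By equation 6.1, $F\ge\gamma+\varepsilon$ wherever $a+b\ge\ell_*$.

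Let $G(a,b)=F(a,b)-\gamma(a+b)$. Then $G(0,0)=0$, and $G\ge\varepsilon$ wherever $\ell_*\le a+b\le1$. For $z=(a,b)$, put

$$\Theta_z(u)=\tfrac12\big(G(a+u,b)+G(a,b+u)\big)-G(a,b). \tag{6.7}$$

Multiply equation 6.3 by $N(a,b)$, take logarithms, divide by $L$, and pass to the limit. Whenever $a+b+2u<\ell_*$, we obtain

$$\begin{aligned}&G(a+u,b+u)-G(a+u,b)-G(a,b+u)+G(a,b)\\&\qquad\le-\min_{0\le u'\le1-a-b}\big\{\Theta_z(u')+(u-u')_+\big\}.\end{aligned} \tag{6.8}$$

Lemma 6 of the appendix provides a point $z$ with $a+b<\ell_*$ at which $G$ is differentiable and $\Theta_z(u')\ge\tau u'$ for all $u'$, for some $0<\tau\le1$. At this point the left side of equation 6.8 is $o(u)$ as $u\to0$, while the right side is at most $-\tau u$. This is a contradiction. ∎

**Remark.** The case $n=2$ contains the theorem of Cohen et al. (2024) quoted in section 1.2. Given $k$ pairs as in that theorem, translate each line by $r/2$ to both sides. The differences of the resulting half-plane indicators form the identity matrix, so the rank is $k$.

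## 7 Capacity of Three-Layer Networks

We now return to networks and compare one hidden layer with two.

### 7.1 Main Results

**Theorem 3.** Let $n\ge2$ and $\varepsilon>0$, and let $r$ be sufficiently small. For any disjoint balls of radius $r$ centered in $[0,1]^n$, the solvable vectors form a linear space of dimension at most $r^{-(n+1)/2-\varepsilon}$. Moreover,

$$c_n\,r^{-(n+1)/2}\le\kappa_n(r)\le r^{-(n+1)/2-\varepsilon}.$$

The lower bound is attained by distinguishable balls, on which arbitrary affine labels are realized exactly with two units per ball.

*Proof.* The boundary of a noncutting half-space is at distance at least $r$ from every center. Thus theorem 2 bounds $\dim\mathcal V$, and theorem 1 gives both upper bounds. For the lower bound, apply proposition 1 with $q=\lfloor(4\sqrt n\,r)^{-1/2}\rfloor$, followed by corollary 1 and the remark after theorem 1. ∎

**Corollary 2.** For $k$ balls as in theorem 3, a uniformly random vector of $\{0,1\}^k$ is solvable with probability at most $2^{R-k}$, where $R=r^{-(n+1)/2-\varepsilon}$. If $k>R$, no three-layer network with $k$ linear outputs equals the $i$th standard basis vector on the $i$th ball for every $i$.

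*Proof.* A vector of $\mathcal V$ is determined by a suitable set of $\dim\mathcal V$ coordinates, so $\mathcal V$ contains at most $2^R$ binary vectors. The network in the second statement would make every standard basis vector solvable. ∎

**Corollary 3.** The balls of radius $r$ centered at $q^{-1}\{1,\dots,q\}^n$ are free if $r\le c_nq^{-2n/(n+1)}$. For every $\varepsilon>0$ and all large $q$, they are not free if $r\ge q^{-2n/(n+1)+\varepsilon}$.

*Proof.* The first statement follows from proposition 2 and corollary 1. For the second, we may assume that $\varepsilon<1$. Shrinking the balls preserves freeness, so we may also take $r=q^{-2n/(n+1)+\varepsilon}$. Theorem 3 then gives $\kappa_n(r)\le q^{n-\gamma\varepsilon+o(1)}<q^n$. ∎

### 7.2 Advantage of Deep Layers

Place at least $(3r)^{-n}$ balls of radius $r$ on a cubic grid of spacing $3r$ in $[0,1]^n$. For a center $p$, the first hidden layer can form

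$$\Sigma_p(x)=r^{-1}\sum_{j=1}^n\big(\sigma(x_j-p_j-r)+\sigma(p_j-x_j-r)\big).$$

This is zero on the ball at $p$ and at least one on every other ball. Let $f$ be the affine label at $p$, and choose $T\ge|f|$ on all the balls. In the second hidden layer,

$$\sigma(f+T-2T\Sigma_p)-\sigma(T-2T\Sigma_p)$$

equals $f$ on that ball and vanishes on the others. This is an instance of Huang's interference-avoiding principle. Summing over $p$ realizes arbitrary affine labels on order $r^{-n}$ balls, which is optimal by volume.

## 8 Discussion

Distinguishable data sets with noncutting hyperplanes have the best capacity exponent that a three-layer network can achieve. Their width can be lowered from $k(n+1)$ to $2k$ for one output, but additional width does not raise the exponent above $(n+1)/2$.

The result concerns exact values. Approximate fitting and classification by sign have no such limit on well-separated balls, by universal approximation.

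Two questions remain open. Our compactness argument gives no explicit form for the factor $r^{-o(1)}$, and we do not know whether it can be replaced by a constant. Also, for labels that are not solvable, theorem 1 shows that the width must grow with the sizes of the batches, but it does not give the rate.

## Appendix

The following lemma completes the proof of theorem 2. Choosing a nearly extremal slope is a device familiar from the differentiability theory of Lipschitz functions (Preiss, 1990). For $z=(a,b)\in\mathcal T$ we write $|z|=a+b$, and $\Theta_z$ is defined by equation 6.7.

**Lemma 6.** Let $G$ be a Lipschitz function on $\mathcal T$ with $G(0,0)=0$. Suppose that $G(z)\ge\varepsilon>0$ whenever $\ell_*\le|z|\le1$, where $\ell_*\le1$. Then there are an interior point $z$ with $|z|<\ell_*$ and a number $\tau>0$ such that $G$ is differentiable at $z$ and

$$\Theta_z(u)\ge\tau u\quad\text{for }0\le u\le1-|z|. \tag{A.1}$$

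*Proof.* **Step 1: an extremal slope.** Call a pair $(z,\xi)\in\mathcal T\times\mathbb R^2$ *admissible* if

1. $|z|<\ell_*$, and equation A.1 holds for some $\tau>0$;
2. $G(z+x)\ge G(z)+\xi\cdot x-o(\|x\|)$ as $x\to0$ in $[0,\infty)^2$;
3. $\xi_1+\xi_2>0$.

A minimizer $z$ of $G(z)-\varepsilon|z|/2$ on $\mathcal T$ has $|z|<\ell_*$, because the minimum is at most zero. It is admissible with $\xi=(\varepsilon/2,\varepsilon/2)$.

Let $\Lambda\ge\varepsilon$ be a Lipschitz constant of $G$. Conditions 2 and 3 imply $|\xi_1|,|\xi_2|\le\Lambda$. Put

$$\theta=\frac\varepsilon8,\qquad\eta=\frac{\varepsilon}{8\Lambda^2},\qquad J(\xi)=\xi_1+\xi_2+\eta\|\xi\|^2 .$$

The supremum $J^*$ of $J$ over admissible pairs is finite and at least $\varepsilon$. Fix an admissible pair $(z,\xi)$ with $J(\xi)>J^*-\eta\theta^2/2$. Both $\eta\theta^2/2$ and $\eta\|\xi\|^2$ are at most $\varepsilon/4$, so $\xi_1+\xi_2\ge\varepsilon/2$.

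**Step 2: nearby admissible pairs.** Let $H(x)=G(z+x)-G(z)-\xi\cdot x$. Choose $\rho>0$ such that $|z|+2\rho<\ell_*$ and $H(x)\ge-\theta\|x\|/2$ on $[0,\rho]^2$. For $x\in\mathbb R^2$, define

$$V(x)=\min_{x'\in[0,\rho]^2}\big\{H(x')+\theta\|x-x'\|\big\}.$$

The function $V$ is $\theta$-Lipschitz, and $V(0)=0$. Comparison with $x'=0$ shows that every minimizer satisfies $\|x'\|\le4\|x\|$. Condition 2 then gives

$$V(x)\ge-o(\|x\|)\quad\text{as }x\to0. \tag{A.2}$$

Let $x$ be near zero, let $x'$ be a minimizer, and put $z'=z+x'$. For $\delta\in[0,\rho/2]^2$, the point $x'+\delta$ competes in the minimum that defines $V(x+\delta)$. Hence

$$G(z'+\delta)-G(z')-\xi\cdot\delta\ge V(x+\delta)-V(x)\ge-\theta\|\delta\|. \tag{A.3}$$

For $u\le\rho/2$, this gives $\Theta_{z'}(u)\ge(\varepsilon/4-\theta)u=\varepsilon u/8$. For $\rho/2\le u\le1-|z'|$, we have $\Theta_{z'}(u)\ge\tau u-2\Lambda\|x'\|\ge\tau u/2$ once $x$ is small, where $\tau$ is the constant belonging to $z$. So $z'$ satisfies condition 1 for all $x$ in a small disk $B$ centered at zero.

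Suppose also that $V$ is differentiable at $x\in B$, with gradient $g$. By equation A.3 and $\|g\|\le\theta$, the pair $(z',\xi+g)$ is admissible. With $e=\nabla J(\xi)$, the choice of $\xi$ yields

$$e\cdot g+\eta\|g\|^2=J(\xi+g)-J(\xi)<\eta\theta^2/2. \tag{A.4}$$

**Step 3: a set of positive measure.** If $x'\ne x$, then $V$ decreases at rate $\theta$ along the segment from $x$ to $x'$. In that case $\|g\|=\theta$, and equation A.4 gives $e\cdot g<-\eta\theta^2/2$.

If this held for almost every $x\in B$, integration along lines parallel to $e$ and continuity would give $V(se)\le-s\eta\theta^2/2$ for small $s>0$. That contradicts equation A.2.

By Rademacher's theorem, $V$ is differentiable almost everywhere. So $x'=x$ on a subset of $B$ of positive measure, and the corresponding points $z+x$ satisfy condition 1. By Rademacher's theorem again, one of them is an interior point at which $G$ is differentiable. ∎
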